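\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}

\title{A Short Proof of Universal Approximation for Fully Nonlinear PDEs on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

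\begin{document}
\maketitle

\begin{abstract}
Cohen, de Feo, Hebner and Sirignano proved that Hilbert--Galerkin Neural Operators (HGNOs) can approximate a classical solution of a fully nonlinear second-order PDE on a Hilbert space, with its first two derivatives, while making the PDE residual small on a compact set or in $L^2(\mu)$. We give a short proof of this theorem. We choose one network in each dimension and check that the value, gradient and Hessian of the resulting HGNOs converge along convergent sequences of points. A subsequence argument then gives the statement on compact sets, and dominated convergence gives the statement in $L^2(\mu)$. The same argument yields the approximation theorems for Fr\'echet derivatives and for optimal feedback controls. It also removes the Lipschitz assumption on the nonlinearity: on compact sets sequential continuity is enough, and in $L^2(\mu)$ one needs only quadratic growth in addition.
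\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}
\subsection{Model problem}
\paragraph{The equation.}
On a real separable Hilbert space $H$, we study
\begin{equation}\label{eq:PDE}
(\cF v)(x):=\inprod{LDv(x)}{x}+F\big(x,v(x),Dv(x),D^2v(x)\big)=0,\qquad x\in H.
\end{equation}
The linear operator $L\colon D(L)\subset H\to H$ is closed and densely defined, and the Hessian $D^2v(x)$ lies in the space $S(H)$ of bounded self-adjoint operators. The main examples are the Kolmogorov and Hamilton--Jacobi--Bellman (HJB) equations of stochastic evolution equations \cite{FGS}.

\paragraph{The ansatz.}
Fix an orthonormal basis $\{e_i\}\subset D(L)$ of $H$. A scalar HGNO is a function $u(x)=f(\inprod{x}{e_1},\dots,\inprod{x}{e_d})$, with $f$ a neural network on $\R^d$. The Deep Hilbert--Galerkin Method of Cohen, de Feo, Hebner and Sirignano \cite{CDHS} trains $f$ to reduce the residual $\cF u$. The method rests on their main theorem \cite[Theorem 4.1]{CDHS}: if $v$ is a classical solution and the basis satisfies a consistency condition, then some HGNO is close to $v$ up to second derivatives and has a small residual.

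\paragraph{The difficulty.}
The Hessian of an HGNO has finite rank, so in general it cannot approach $D^2v(x)$ in operator norm. One must use a weaker topology on $S(H)$. This topology is not metrizable, and $F$ is only assumed to be \emph{sequentially} continuous for it. Density of the HGNOs is therefore not enough to control the residual.

\subsection{Literature review}
\paragraph{Approximation of derivatives.}
On $\R^d$, neural networks approximate functions together with their derivatives by the theorems of Hornik \cite{Hornik}. In infinite dimensions, composing with finite-rank operators and testing derivatives on compact sets of directions goes back at least to Prolla and Guerreiro \cite{PG} and Bombal and Llavona \cite{BL}; see also \cite{Llavona}. The HGNO architecture is due to Castro \cite{Castro}, and its approximation properties up to second order are \cite[Theorems 3.3, 3.6 and 3.9]{CDHS}. Approximation with derivatives on more general spaces is studied by Oliveira and Pestov \cite{OP}, de Feo \cite{deFeo}, Schmocker and Teichmann \cite{ST}, and Gai, Iglesias, Lu and Werner \cite{GILW}.

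\paragraph{Approximation of PDE residuals.}
The finite-dimensional model for the theorem is \cite[Theorem 7.1]{SS}. For \eqref{eq:PDE}, the only earlier proof we know is that of \cite{CDHS}. In the numbering of that paper, it has three stages.
\begin{itemize}[leftmargin=*,nosep]
\item The error on a compact set $K$ is split into seven terms (Theorem 3.3). Their estimates use uniform convergence of the coordinate projections $P_d$ on compact sets (Lemma A.6), compactness of $\overline{\bigcup_dP_d(K)}$ (Remark A.7), and moduli of continuity on that set. The Sobolev errors and the term containing $L$ are treated next (Theorems 3.6 and 3.9).
\item Uniform convergence is carried through $F$ by a continuity result for a superposition operator on $C(H;S(H))$ (Lemma 2.4). This uses the Banach--Steinhaus theorem, a metric on bounded subsets of $S(H)$, and a second compactness lemma (Lemma A.8).
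\item The residual is split into five terms. These are bounded using a Lipschitz condition on $F$ and further information taken from the proofs in the first stage (Remarks 3.5 and 3.8).
\end{itemize}

\paragraph{Ideas that we borrow.}
We keep the two-step construction of \cite{CDHS}: first project, then approximate on $\R^d$. Testing uniform convergence along convergent sequences of points is the classical method of continuous convergence \cite{Caratheodory,GP}. G\"odeke and Fernsel \cite{GF} constructed, for continuous operators, one sequence of encoder-decoder networks that converges on every compact set. Summing errors to obtain a majorant is the device in the usual proof that $L^p$ is complete.

\subsection{Our contributions}
Our contribution is a simpler proof. Since the hypothesis on $F$ concerns sequences, we build a sequence of HGNOs first, and apply $F$ \emph{before} taking any supremum or integral. None of the intermediate results listed above is then needed.

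\paragraph{Approximation of jets (Section \ref{sec:UAT}).}
We write $Ju(x)=(x,u(x),Du(x),D^2u(x))$ and call this the jet of $u$ at $x$. Our only lemma says that $Ju_d(x_d)\to Jv(x)$ whenever $x_d\to x$ and the finite-dimensional error of $u_d$ at $x_d$ tends to zero. It follows from the chain rule. As a consequence, every sequentially continuous function of the jet converges uniformly on compact sets.

\paragraph{The main theorem (Section \ref{sec:PDE}) and feedback controls (Section \ref{sec:control}).}
The value, the gradient, the Hessian applied to a vector, the nonlinearity $F$ and the minimizer of a Hamiltonian are all such functions, so one argument treats them together. This gives \cite[Theorems 4.1 and 5.3]{CDHS}, under weaker assumptions on $F$.

The proof of the integral statement in \cite{CDHS} uses two hypotheses that are not in its printed statement: finite-dimensional Sobolev density with exponent $4$, and a fourth moment of $\mu$. The first holds for Hornik's networks, and the second is automatic when the growth exponent $k$ is at least $1$. We state both, and show in Appendix \ref{app} that the theorem is false if either is omitted.

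\section{The analytic framework}\label{sec:frame}
We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the operator norm. Let $\cE_dx=(\inprod{x}{e_i})_{i\le d}\in\R^d$. Then $\cE_d^*y=\sum_{i\le d}y_ie_i$, and $P_d=\cE_d^*\cE_d$ is the orthogonal projection onto the span of $e_1,\dots,e_d$.\footnote{If $\dim H=n<\infty$, use $\R^n$, $\cE_n$ and networks on $\R^n$ for all $d\ge n$. Nothing else changes.} For a $C^2$ function $u$ on $H$ or on $\R^d$, put
\[
[u](x):=|u(x)|+|Du(x)|+\|D^2u(x)\|.
\]

\subsection{Jets and PDEs on Hilbert spaces}
The jets $Ju(x)$ belong to $\cJ:=H\times\R\times H\times S(H)$, which is the domain of $F$.

\begin{definition}[Convergence of jets]\label{def:conv}
For bounded operators on $H$, we write $Z_n\to Z$ if $\sup_n\|Z_n\|<\infty$ and $Z_nh\to Zh$ for every $h\in H$. A sequence in $\cJ$ converges if its first three components converge in norm and its last converges in this sense. Sequential continuity always refers to this convergence.
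\end{definition}

For example, $P_d\to I$. From $|Z_nh_n-Zh|\le\|Z_n\|\,|h_n-h|+|Z_nh-Zh|$ we get
\begin{equation}\label{eq:product}
Z_n\to Z,\quad h_n\to h\quad\Longrightarrow\quad Z_nh_n\to Zh.
\end{equation}

\begin{assumption}[Continuity]\label{ass:cont}
The function $F\colon\cJ\to\R$ is sequentially continuous.
\end{assumption}

\begin{assumption}[Growth]\label{ass:growth}
There are $C>0$ and $k\ge0$ such that, on $\cJ$,
\[
|F(x,s,p,Z)-F(x,0,0,0)|\le C\big(1+|x|^k+|s|+|p|+\|Z\|\big)^2.
\]
\end{assumption}

\begin{remark}
Both assumptions follow from those of \cite{CDHS}. Assumption 2.2 there is sequential continuity of $F$ for the strong operator topology or for the compact-open topology. A sequence as in Definition \ref{def:conv} converges in both, since it is pointwise convergent and uniformly Lipschitz. Assumption 2.1 there is the Lipschitz bound
\begin{equation}\label{eq:Lip}
|F(x,s,p,Z)-F(x,s',p',Z')|\le C\big(|s-s'|+|p-p'|+\|Z-Z'\|\big)(1+|x|^k),
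\end{equation}
which gives Assumption \ref{ass:growth} with the same $k$. Unlike \eqref{eq:Lip}, Assumption \ref{ass:growth} allows the term $\inf_{a\in H}\{\inprod{p}{a}+\lambda|a|^2\}=-|p|^2/(4\lambda)$, which occurs in the control of the heat equation in \cite[Section 7.1]{CDHS}.
\end{remark}

\begin{definition}[Classical solution]
A classical solution of \eqref{eq:PDE} is a function $v\in C^2(H)$ whose gradient takes values in $D(L)$, with $LDv\colon H\to H$ continuous and $\cF v\equiv0$.
\end{definition}

\subsection{Hilbert--Galerkin Neural Operators}
For each $d\in\N$, fix a family $\cN_d\subset C^2(\R^d)$, whose members we call networks. An \emph{HGNO} is a function $f\circ\cE_d$ with $d\in\N$ and $f\in\cN_d$. As in \cite{CDHS}, finite-dimensional approximation is a hypothesis on these families.

\begin{assumption}[Density on compacts]\label{ass:compact}
For every $d$, every $g\in C^2(\R^d)$ and every compact $B\subset\R^d$, we have $\inf_{f\in\cN_d}\sup_B\,[f-g]=0$.
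\end{assumption}

\begin{assumption}[Sobolev density with exponent $w$]\label{ass:sobolev}
For every $d$, every finite Borel measure $\nu$ on $\R^d$ and every $g\in C^2(\R^d)$ with $[g]\in L^w(\nu)$, we have $\inf_{f\in\cN_d}\|[f-g]\|_{L^w(\nu)}=0$.
\end{assumption}

By \cite[Theorems 3 and 4]{Hornik}, networks with one hidden layer of arbitrary width satisfy both assumptions, for every $1\le w<\infty$, if the activation is nonconstant, $C^2$, and bounded together with its first two derivatives.

\section{Universal approximation of jets on \texorpdfstring{$H$}{H}}\label{sec:UAT}
In this section $v$ is any function in $C^2(H)$. A reader interested only in derivatives may take $L=0$.

\begin{notation}[Finite-dimensional error]
Let $g_d:=v\circ\cE_d^*\in C^2(\R^d)$ and $v^d:=g_d\circ\cE_d=v\circ P_d$. Given networks $f_d\in\cN_d$, we set
\[
u_d:=f_d\circ\cE_d,\qquad r_d(x):=[u_d-v^d](x)+|L(Du_d-Dv^d)(x)|.
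\]
\end{notation}

By the chain rule, $g\circ\cE_d$ has gradient $\cE_d^*Dg(\cE_dx)\in D(L)$ and Hessian $\cE_d^*D^2g(\cE_dx)\cE_d$. Taking $g=f_d-g_d$, we find
\begin{equation}\label{eq:rd}
r_d(x)\le\big(1+\|L\cE_d^*\|\big)\,[f_d-g_d](\cE_dx).
\end{equation}
The constant is finite because $L\cE_d^*$ is a linear map on $\R^d$, and it does not depend on $f_d$.

\begin{lemma}\label{lem:jets}
Let $d\to\infty$ through any infinite subset of $\N$. If $x_d\to x$ and $r_d(x_d)\to0$, then $Ju_d(x_d)\to Jv(x)$.
\end{lemma}

\begin{proof}
Put $y_d:=P_dx_d$. The chain rule gives
\[
Jv^d(x_d)=\big(x_d,\ v(y_d),\ P_dDv(y_d),\ P_dD^2v(y_d)P_d\big).
\]
By \eqref{eq:product}, $y_d\to x$. Hence $v(y_d)$, $Dv(y_d)$ and $D^2v(y_d)$ converge in norm to $v(x)$, $Dv(x)$ and $D^2v(x)$; in particular, the last component above stays bounded. By \eqref{eq:product} again, $P_dDv(y_d)\to Dv(x)$ and $P_dD^2v(y_d)P_dh\to D^2v(x)h$ for every $h$. Thus $Jv^d(x_d)\to Jv(x)$. Finally, each component of $Ju_d(x_d)-Jv^d(x_d)$ has norm at most $r_d(x_d)$.
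\end{proof}

\subsection{Approximation on compact sets}
\begin{theorem}\label{th:K}
Under Assumption \ref{ass:compact}, the networks $f_d$ can be chosen so that $r_d(x)\le1/d$ for $|x|\le d$. For any such choice, any sequentially continuous map $\Gamma$ from $\cJ\times H$ to a normed space, and any compact $K,K'\subset H$,
\begin{equation}\label{eq:Gamma}
\sup_{x\in K,\,h\in K'}\big|\Gamma(Ju_d(x),h)-\Gamma(Jv(x),h)\big|\xrightarrow{d\to\infty}0.
\end{equation}
\end{theorem}

\begin{proof}
The choice is possible by \eqref{eq:rd} and Assumption \ref{ass:compact}, applied on the closed ball of radius $d$ in $\R^d$. Suppose that \eqref{eq:Gamma} fails. Then there are $\epsilon>0$ and, for infinitely many $d$, points $(x_d,h_d)\in K\times K'$ with
\[
\big|\Gamma(Ju_d(x_d),h_d)-\Gamma(Jv(x_d),h_d)\big|\ge\epsilon.
\]
Along a subsequence, $(x_d,h_d)\to(x,h)$. Since $K$ is bounded, $r_d(x_d)\to0$, so $Ju_d(x_d)\to Jv(x)$ by Lemma \ref{lem:jets}. Also $Jv(x_d)\to Jv(x)$, because $v\in C^2(H)$. Both terms in the display therefore tend to $\Gamma(Jv(x),h)$, a contradiction.
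\end{proof}

\subsection{Approximation in weighted Sobolev norms}
\begin{theorem}\label{th:Lw}
Let $k\ge0$, and let Assumption \ref{ass:sobolev} hold with an exponent $1\le w<\infty$. Suppose that $[v](x)\le C(1+|x|^k)$ on $H$, and let $\mu,\mu'$ be finite Borel measures on $H$ with $\int|x|^{kw}\mu(dx)<\infty$ and $\int|h|^w\mu'(dh)<\infty$. Then the networks $f_d$ can be chosen so that, for some $G\in L^w(\mu)$ independent of $d$,
\begin{equation}\label{eq:dominated}
\|r_d\|_{L^w(\mu)}\le2^{-d},\qquad [u_d]+[v]\le G,\qquad Ju_d(x)\to Jv(x)\ \text{ for $\mu$-a.e.\ }x.
\end{equation}
Consequently,
\begin{equation}\label{eq:sobolev}
\int_H\big(|u_d-v|^w+|Du_d-Dv|^w\big)\,d\mu+\int_{H\times H}\big|(D^2u_d-D^2v)(x)h\big|^w\mu(dx)\mu'(dh)\xrightarrow{d\to\infty}0.
\end{equation}
\end{theorem}

\begin{proof}
Both $[g_d](\cE_dx)$ and $[v^d](x)$ are at most $[v](P_dx)\le C(1+|x|^k)$. So Assumption \ref{ass:sobolev} applies to $g_d$ and $\nu=\mu\circ\cE_d^{-1}$, and by \eqref{eq:rd} we can arrange that $\|r_d\|_{L^w(\mu)}\le2^{-d}$. Then
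\[
G(x):=2C(1+|x|^k)+\sum_{d\ge1}r_d(x)
\]
belongs to $L^w(\mu)$ and bounds $[u_d]+[v]$. Wherever $G(x)<\infty$ we have $r_d(x)\to0$, and Lemma \ref{lem:jets} with $x_d=x$ gives $Ju_d(x)\to Jv(x)$. Dominated convergence, with majorants $2G(x)^w$ and $G(x)^w|h|^w$, yields \eqref{eq:sobolev}.
\end{proof}

\section{HGNOs make the PDE residual small}\label{sec:PDE}
We now prove the main theorem. The consistency conditions of \cite{CDHS} concern the function
\[
c_d(x):=\inprod{L\big(P_dDv(P_dx)-Dv(x)\big)}{x}=\inprod{L(Dv^d-Dv)(x)}{x}.
\]

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{CDHS}}]\label{th:main}
Let $F$ satisfy Assumption \ref{ass:cont}, let $v$ be a classical solution of \eqref{eq:PDE}, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] Let Assumption \ref{ass:compact} hold. Let $K,K'\subset H$ be compact, and suppose that $\sup_K|c_d|\to0$. Then there is an HGNO $u$ for which each of the following is less than $\epsilon$:
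\begin{gather*}
\sup_K|u-v|,\qquad\sup_K|Du-Dv|,\qquad\sup_{x\in K,\,h\in K'}|(D^2u-D^2v)(x)h|,\\
\sup_{x\in K}|\inprod{L(Du-Dv)(x)}{x}|,\qquad\sup_K|\cF u|.
\end{gather*}
\item[(ii)] Let Assumption \ref{ass:growth} hold, and let Assumption \ref{ass:sobolev} hold with $w=4$. Suppose that $[v](x)\le C(1+|x|^k)$ on $H$. Let $\mu,\mu'$ be Borel probability measures on $H$ with
\[
\int_H\big(|x|^{4k}+|x|^4\big)\mu(dx)<\infty,\qquad\int_H|h|^4\mu'(dh)<\infty,
\]
and suppose that $c_d\to0$ in $L^2(\mu)$. Then there is an HGNO $u$ for which each of the following is less than $\epsilon$:
\begin{gather}
\int_H|u-v|^4d\mu,\qquad\int_H|Du-Dv|^4d\mu,\qquad\int_{H\times H}|(D^2u-D^2v)(x)h|^4\mu(dx)\mu'(dh),\label{eq:three}\\
\int_H|\inprod{L(Du-Dv)(x)}{x}|^2\mu(dx),\qquad\int_H|\cF u|^2d\mu.\label{eq:two}
\end{gather}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u_d$ from Theorem \ref{th:K} in case (i), and from Theorem \ref{th:Lw} with $w=4$ in case (ii). We show that all five quantities tend to zero for $u=u_d$. Put $\ell_d(x):=\inprod{L(Du_d-Dv)(x)}{x}$. By the definitions of $c_d$ and $r_d$, and since $\cF v=0$,
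\begin{equation}\label{eq:split}
|\ell_d(x)|\le|c_d(x)|+|x|\,r_d(x),\qquad\cF u_d=\ell_d+F(Ju_d)-F(Jv).
\end{equation}

(i) By \eqref{eq:split}, $\ell_d\to0$ uniformly on $K$. Everything else follows from \eqref{eq:Gamma} for
\[
\Gamma\big((x,s,p,Z),h\big):=\big(s,\ p,\ Zh,\ F(x,s,p,Z)\big)\in\R\times H\times H\times\R,
\]
which is sequentially continuous by \eqref{eq:product} and Assumption \ref{ass:cont}.

(ii) The integrals \eqref{eq:three} tend to zero by \eqref{eq:sobolev}. Since $|x|\in L^4(\mu)$ and $r_d\to0$ in $L^4(\mu)$, \eqref{eq:split} and the Cauchy--Schwarz inequality give $\ell_d\to0$ in $L^2(\mu)$. By \eqref{eq:dominated} and Assumption \ref{ass:cont}, the continuous functions $F(Ju_d)-F(Jv)$ tend to zero $\mu$-a.e. Comparing both terms with $F(x,0,0,0)$ by Assumption \ref{ass:growth}, we get
\[
|F(Ju_d(x))-F(Jv(x))|\le2C\big(1+|x|^k+G(x)\big)^2.
\]
The right side is in $L^2(\mu)$, so $F(Ju_d)-F(Jv)\to0$ in $L^2(\mu)$ by dominated convergence. By \eqref{eq:split}, $\cF u_d\to0$ in $L^2(\mu)$.
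\end{proof}

\begin{remark}
The equation was used only for the last quantity in each list, and the consistency condition only for the last two. So the argument also proves \cite[Theorems 3.3 and 3.9]{CDHS}, while \cite[Theorem 3.6]{CDHS} is \eqref{eq:sobolev} with $k=q/w$ in the notation used there. The hypotheses of the integral statements are to be read as in Appendix \ref{app}.
\end{remark}

\section{HGNOs approximate optimal feedback controls}\label{sec:control}
The same sequences $u_d$ give \cite[Theorem 5.3]{CDHS}. Let $U$ be a nonempty compact subset of a Hilbert space, and let $Q$ be a nonnegative trace-class operator on a separable Hilbert space $\Xi$. Let $b$, $\sigma$ and $l$ be continuous maps from $H\times U$ to $H$, $\mathcal L(\Xi;H)$ and $\R$, respectively. For $j=(x,s,p,Z)\in\cJ$ and $a\in U$, put
\[
F^{cv}(j,a):=\inprod{p}{b(x,a)}+\tfrac12\mathrm{Tr}\big[\sigma(x,a)Q\sigma^*(x,a)Z\big]+l(x,a).
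\]
The HJB equation with discount rate $\gamma>0$ is \eqref{eq:PDE} with $F(j)=-\gamma s+\min_{a\in U}F^{cv}(j,a)$ and $L=A^*$, where $A$ is the generator in the state equation. As in \cite{CDHS}, we assume that for each $j$ the minimum is attained at a single point $\Psi(j)$. Then $\Psi(Jv)$ is the feedback map associated with a classical solution $v$. It is optimal whenever the verification theorem applies (see \cite[Chapter 2]{FGS}), although we do not use this.

\begin{theorem}
In this setting, the HGNO $u$ in Theorem \ref{th:main} can be chosen so that, in addition,
\[
\sup_K|\Psi(Ju)-\Psi(Jv)|<\epsilon\ \text{ in case (i)},\qquad\int_H|\Psi(Ju)-\Psi(Jv)|^2d\mu<\epsilon\ \text{ in case (ii)}.
\]
\end{theorem}

\begin{proof}
It suffices to show that $\Psi$ is sequentially continuous. Case (i) then follows from \eqref{eq:Gamma} with $\Gamma(j,h)=\Psi(j)$. Case (ii) follows from \eqref{eq:dominated} and bounded convergence, as $U$ is bounded.

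Let $\{\xi_i\}$ be an orthonormal basis of $\Xi$. The trace in $F^{cv}$ equals $\sum_i\inprod{Zz_i}{z_i}$, where $z_i=\sigma(x,a)Q^{1/2}\xi_i$. Along a convergent sequence in $\cJ\times U$, the $i$-th term converges by \eqref{eq:product}. It is bounded by a fixed multiple of $|Q^{1/2}\xi_i|^2$, which is summable. Hence $F^{cv}$ is sequentially continuous.

We finish with the standard argument for unique minimizers. Let $j_n\to j$, and let $\bar a$ be the limit of a subsequence of $\Psi(j_n)$. For every $a\in U$, the inequality $F^{cv}(j_n,\Psi(j_n))\le F^{cv}(j_n,a)$ gives $F^{cv}(j,\bar a)\le F^{cv}(j,a)$ in the limit. Thus $\bar a=\Psi(j)$, and compactness of $U$ gives $\Psi(j_n)\to\Psi(j)$.
\end{proof}

\appendix
\section{Appendix: the hypotheses of the integral statement}\label{app}
This appendix compares the hypotheses of Theorem \ref{th:main}(ii) with those printed in \cite{CDHS}. The proofs above do not depend on it.

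\subsection{The Sobolev exponent}
Assumption 2.15 of \cite{CDHS} is printed with exponent $2$. It is applied there with a general exponent $w$ in the proof of Theorem 3.6, and with $w=4$ for Theorems 3.9(ii) and 4.1(ii). We have assumed the form that is applied. Under the printed form, our proof still gives the residual estimate.

\begin{proposition}
In Theorem \ref{th:main}(ii), suppose that $F$ satisfies \eqref{eq:Lip} and that Assumption \ref{ass:sobolev} holds with $w=2$ in place of $w=4$. Then the conclusion holds with \eqref{eq:two} unchanged, and with squares in place of fourth powers in \eqref{eq:three}.
\end{proposition}

\begin{proof}
Let $\rho(x):=1+|x|+|x|^k$, so that $\rho\in L^4(\mu)$. Apply Theorem \ref{th:Lw} with $w=2$ to the finite measure $\rho^2\mu\ge\mu$. This gives the claim about \eqref{eq:three}. It also gives $\rho r_d\to0$ in $L^2(\mu)$, so $\ell_d\to0$ in $L^2(\mu)$ by \eqref{eq:split}. Finally, \eqref{eq:Lip} gives $|F(Ju_d)-F(Jv)|\le C\rho G\in L^2(\mu)$, and dominated convergence applies as before.
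\end{proof}

The fourth powers in \eqref{eq:three} cannot be obtained from the printed form.

\begin{example}
Let $m$ be the standard Gaussian measure on $\R$, and let
\[
\cN_d:=\Big\{f\in C^2(\R^d):\ \int_\R|\partial_{11}^2f(t,0,\dots,0)|^4\,m(dt)\in[1,\infty]\Big\}.
\]
Take $L=0$, $F=0$ and $v=0$. Let $\mu$ be the image of $m$ under $t\mapsto te_1$, and let $\mu'=\delta_{e_1}$. Then the last integral in \eqref{eq:three} is at least $1$ for every HGNO.

Nevertheless, Assumption \ref{ass:compact} holds, and so does Assumption \ref{ass:sobolev} with $w=2$. We need only approximate functions $g\notin\cN_d$. For these, $y\mapsto g(y)+\psi(y_1)$ belongs to $\cN_d$ whenever $\psi\in C_c^\infty(\R)$ and $\|\psi''\|_{L^4(m)}\ge2$. Choosing $\psi$ with support far from the origin gives Assumption \ref{ass:compact}. Next, given a finite measure $\nu$ and $n\in\N$, choose $i\in\{0,\dots,n-1\}$ so that the slab $\{i<ny_1<i+1\}$ has mass at most $\nu(\R^d)/n$. Put $\psi(t)=n^{-5/3}\beta(nt-i)$ for a fixed nonzero $\beta\in C_c^\infty((0,1))$. Then
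\[
\int[\psi](y_1)^2\,\nu(dy)=O(n^{-1/3}),\qquad\int|\psi''|^4\,dm\ge c\,n^{1/3},
\]
with $c>0$ independent of $n$. Letting $n\to\infty$ gives Assumption \ref{ass:sobolev} with $w=2$.
\end{example}

\subsection{The fourth moment}
The statement of \cite[Theorem 4.1(ii)]{CDHS} asks only for a moment of $\mu$ of order $4k$. Its proof uses the fourth moment as well, through Theorem 3.9(ii) there. For $k\ge1$ this is no further restriction. For $0<k<1$, the moment of order $4k$ is not enough.

\begin{example}
Let $0<k<1$, $\varphi(t)=(1+t^2)^{k/2}\sin t$ and $x_1=\inprod{x}{e_1}$. Take $L=I$ and $F(x,s,p,Z)=-x_1\varphi'(x_1)$, so that Assumption \ref{ass:cont} and \eqref{eq:Lip} hold. Then $v(x)=\varphi(x_1)$ is a classical solution with $[v](x)\le C(1+|x|^k)$ and $c_d=0$.

Let $\mu$ be the law of $te_1$, where $t$ has density proportional to $t^{-2k-3}$ on $[1,\infty)$. Its moments of orders $4k$ and $2$ are finite. However,
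\[
\big(t\varphi'(t)\big)^2\,t^{-2k-3}=t^{-1}\cos^2t+O(t^{-2}),
\]
so $x_1\varphi'(x_1)\notin L^2(\mu)$. If $Du$ is bounded, then $\inprod{Du(x)}{x}\in L^2(\mu)$, and hence $\int|\cF u|^2d\mu=\infty$. This applies to every HGNO built from the networks of Hornik described in Section \ref{sec:frame}.
\end{example}

\end{document}
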